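# Non-monotone Riemannian Steepest Descent with Polylogarithmic Dependence on Outlying Hessian Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard complexity bounds for non-monotone line-search methods grow linearly with the largest curvature of the cost function. We show that a non-monotone choice of step lengths makes the dependence on any fixed number of large positive Hessian eigenvalues polylogarithmic. Let $F$ be a lower bounded $C^2$ function on a complete Riemannian manifold, with exponential map and retraction uniformly regular near the initial level set. Suppose that, near this set, all Hessian eigenvalues lie in $[-\mu,\mu]$, except for at most $m$ positive ones, which may be as large as $L+\mu$. Given these constants, our steepest descent method finds an $\varepsilon$-stationary point in $\mathcal O(\mu\varepsilon^{-2}\log^m(2+L/\mu))$ iterations as $\varepsilon\to0$. The bound has no explicit dependence on the dimension, although its constant grows very fast with $m$. Neither convexity nor a Lipschitz Hessian is needed, and the stiff eigenvectors may vary from point to point. The threshold $\mu$ may also grow affinely with the gradient norm, which covers arbitrarily narrow curved valleys.

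**Keywords:** Riemannian optimization; Non-monotone line search; Worst-case complexity; Ill-conditioning.

## 1. Introduction

We consider the problem

$$\min_{x\in M}F(x),\tag{1.1}$$

where $M$ is a complete finite-dimensional Riemannian manifold and $F$ is of class $C^2$, with Riemannian gradient $\nabla_MF$. A point is *$\varepsilon$-stationary* if $\|\nabla_MF(x)\|\le\varepsilon$. We are interested in costs that are extremely stiff in a few directions. The model case is a penalty function $F_0+\frac K2\|c\|^2$ with $m$ nonlinear constraints and large $K$. Its graph is a narrow curved valley of codimension $m$.

Such valleys are a classical motivation for non-monotone line searches [1, 2]. A long step along the valley climbs its wall, so forbidding increases of $F$ tends to force short steps. The complexity theory does not reflect this motivation. Oviedo [3], extending the Euclidean analysis of Grapiglia and Sachs [4] and the monotone Riemannian analysis of Boumal, Absil and Cartis [5], obtains a bound of order

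$$L_g\Big(\Delta+\sum_k\nu_k\Big)\varepsilon^{-2}.\tag{1.2}$$

Here $\Delta$ is the initial gap, $\nu_k$ are summable non-monotone terms and $L_g$ is a Lipschitz-type constant of the gradient. For the penalty function, $L_g$ is of order $K$, and non-monotonicity only enlarges (1.2).

Better results are known under additional structure. On convex quadratics, conjugate gradients are insensitive to a few large eigenvalues [6]. The closest work to ours is that of Kelner et al. [7], who interleave long and short gradient steps recursively. They obtain a polylogarithmic dependence on the condition number for sums of a fixed number of well-conditioned convex functions acting on fixed orthogonal subspaces. Davis, Drusvyatskiy and Jiang [8] prove local, nearly linear convergence along a curved ravine under fourth-order growth. Doikov, Stich and Jaggi [9] precondition with the leading Hessian eigenvectors. The recent step-size rules in [10, 11] attain the order $\varepsilon^{-7/4}$, up to a logarithmic factor in [11]. The bounds in [9–11] depend polynomially on a Lipschitz constant of the Hessian, which in a curved valley is again of order $K$.

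In this paper, the structure required of $F$ is a pointwise condition on the spectrum of its Hessian. All eigenvalues are bounded in absolute value by $\mu+\kappa\|\nabla_MF\|$, except for at most $m$ positive ones, which exceed this bound by at most $L$. Theorem 1 shows that steepest descent, with suitable step lengths, finds an $\varepsilon$-stationary point within

$$C_m\Big(1+\frac{\mu\Delta}{\varepsilon^2}+\Big(\kappa+\frac1{r_0}\Big)\frac\Delta\varepsilon\Big)\log^m\Big(2+\frac L\mu\Big)\tag{1.3}$$

iterations. Here $r_0$ is a regularity radius and $C_m$ depends only on $m$. Thus the largest eigenvalue in (1.2) is replaced by a bound on the rest of the spectrum. The method needs $m,\mu,\kappa,L,r_0$, but it accesses $F$ only through gradients at the iterates. We know of no earlier black-box first-order method with such a guarantee.

The proof has two parts. The first is a rigidity lemma: on balls whose radius does not depend on $L$, the directions of all gradients that are not small lie near a half-space of dimension $m+1$. It is a quantitative relative of the classical rigidity of surfaces with degenerate Gauss map [12]. The second part shows that nested sweeps of step lengths cannot stall when their directions have this property. Nested long and short steps appear in [7, 13], and geometrically decreasing normalized steps in [14]. We also adapt the mean-width argument of Manselli and Pucci [15], see also [16], to non-monotone sequences.

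Section 2 describes the algorithm, and Section 3 proves (1.3). Section 4 gives a linear convergence rate and other consequences. Section 5 concludes.

## 2. Non-monotone line-search algorithm

Let $R$ be a retraction, possibly defined only locally, and write $g_k=\nabla_MF(x_k)$. Every iteration has the form

$$x_{k+1}=R_{x_k}\big(-s_kg_k/\|g_k\|\big),\qquad s_k>0.\tag{2.1}$$

The non-monotone condition of [3] for this step reads

$$F(x_{k+1})\le F(x_k)+\nu_k-c_1s_k\|g_k\|,\qquad c_1\in(0,1).$$

Under the Lipschitz-type assumption of [3], it holds automatically with $\nu_k=L_gs_k^2/2$. We therefore accept every trial step, and our task is to choose the trial lengths. The method never returns to an earlier iterate.

The iterations are grouped into *epochs*. In an epoch starting at $\bar x$, the *direction* $u_k\in T_{\bar x}M$ is the parallel transport of $-g_k/\|g_k\|$ to $\bar x$ along the minimizing geodesic. There are $m+1$ levels of step lengths. Each level remembers the directions it has recently used, and it takes a step whenever the lower levels encounter a new one.

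We first fix constants that depend only on $m$. Let $\tau=1/(8(m+2))$. Let $\pi_m>0$ be the smallest normalized measure of a cap $\{\omega:|\omega-\omega_0|\le\tau\}$ in the unit spheres of $\mathbb R^1,\dots,\mathbb R^{m+1}$. Put $\Gamma=8/(\tau^2\pi_m)$ and $\Lambda_0=1$. For $1\le i\le m+2$ define

$$\theta_i=\frac1{200\Lambda_{i-1}},\quad D_i=\Big(1+\frac4{\theta_i}\Big)^{m+1},\quad\gamma_i=\frac1{24\Gamma D_i},\quad\Lambda_i=\frac{12D_i}{\theta_i}\Big(1+\frac{\Lambda_{i-1}}{\gamma_i}\Big).$$

For $1\le i\le m+1$ define

$$N_i=\Big\lceil\max\Big\{\frac{96D_i}{(\theta_i\gamma_{i+1})^2},\frac{8\Lambda_i}{\theta_i}\Big\}\Big\rceil,\qquad a_i=\frac6{\theta_iN_i}.$$

Finally, let $t_i=1/(16\Lambda_i)$ and $\eta=1/(32\Lambda_{m+1})$. All $\gamma_i$ are at most $1/64$, and for $1\le i\le m+1$,

$$a_i\le\gamma_i,\qquad\eta\le t_i\le\theta_i/8,\qquad11\theta_i\le t_{i-1}.\tag{2.2}$$

The problem data enter through the lengths

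$$\varrho=\frac1{10(\mu/\varepsilon+\kappa+1/r_0)},\quad r=\frac{\eta^3\varrho}{2^{21}(m+2)^2},\quad\bar\delta=\frac r{4\Lambda_{m+1}},\quad\delta_{\min}=\frac{\bar\delta}{1+L/\mu}.\tag{2.3}$$

---

**Algorithm 1** Riemannian steepest descent with nested sweeps

**Require:** $x_0\in M$, $\varepsilon>0$, and the constants $m,\mu,\kappa,L,r_0$ of Section 3.

Repeat the following epoch: set $\bar x$ to the current iterate and call Stage$(m+1,\bar\delta)$. Stop the whole algorithm as soon as an iterate satisfies $\|g_k\|\le\varepsilon$.

**Stage$(i,\delta)$:** call Round$(i,\delta)$ $N_i$ times.

**Sweep$(i,\delta)$:** if $i=0$, do nothing. Otherwise call Stage$(i,\delta)$ and then, if $\delta>\delta_{\min}$, call Sweep$(i,\delta/2)$.

**Round$(i,\delta)$:**

1. Create an empty list $U$.
2. Add the current direction $u_k$ to $U$, and take the step (2.1) with $s_k=a_i\delta$. We call this a *level-$i$ step*.
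3. Call Sweep$(i-1,a_i\delta/\gamma_i)$. If that call is about to take a step with $\operatorname{dist}(u_k,U)>\theta_i$, abandon it, together with all calls nested in it, and go to 2. If the call is completed, end the round.

---

If several running rounds would abandon their calls at the same iterate, the one of highest level does so. In particular, the direction of every step in Round$(i,\delta)$ is within $\theta_i$ of the direction of some level-$i$ step of that round.

## 3. Complexity analysis

Let $\mathcal L=\{x:F(x)\le F(x_0)\}$. Fix $r_0\in(0,\infty]$ and put $\mathcal N=\{x:\operatorname{dist}(x,\mathcal L)<2r_0\}$. We use the following assumptions.

- **A1** [Lower bound]. $F\ge F_{low}$ on $M$. We write $\Delta=F(x_0)-F_{low}$.

- **A2** [At most $m$ stiff directions]. There are $\mu>0$, $\kappa,L\ge0$ and an integer $m\ge0$ with the following property. For $x\in\mathcal N$, put $\beta(x)=\mu+\kappa\|\nabla_MF(x)\|$. Then the eigenvalues of $\operatorname{Hess}F(x)$ lie in $[-\beta(x),L+\beta(x)]$, and at most $m$ of them, counted with multiplicity, exceed $\beta(x)$.

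- **A3** [Regular geometry]. If $\operatorname{dist}(\bar x,\mathcal L)\le r_0$, then $E=\operatorname{Exp}_{\bar x}$ is a diffeomorphism from the open ball of radius $r_0$ in $T_{\bar x}M$ onto its image. For $X$ in this ball, let $P$ be the parallel transport from $\bar x$ to $E(X)$ along the radial geodesic. Then:
  - $\|DE(X)-P\|\le|X|/(2r_0)$;
  - the curve $t\mapsto E(X+tv)$ has covariant acceleration at most $|v|^2/r_0$ at $t=0$;
  - if $|X|+|\xi|\le r_0/2$, then $R_{E(X)}(P\xi)=E(X+\xi+z)$ with $|z|\le(|X|+|\xi|)|\xi|/r_0$.

Assumption **A3** holds for every $r_0\le\infty$ in $\mathbb R^n$ with the usual retraction. By Taylor's theorem, it holds for small $r_0$ whenever $\mathcal L$ is compact and $R$ is smooth. For $m=0$, **A2** is the generalized smoothness condition of [17].

Fix $\bar x$ as in **A3**. Let $B(t)$ be the closed ball of radius $t$ centered at the origin of $T_{\bar x}M$, and set

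$$f=F\circ E,\qquad G(X)=\max\{\varepsilon/2,|\nabla f(X)|\}.$$

The singular values of $DE$ lie in $[1/2,3/2]$, so $\|\nabla_MF(E(X))\|\le2|\nabla f(X)|$. Moreover, $D^2f[v,v]$ differs from $\operatorname{Hess}F[DEv,DEv]$ by at most $\|\nabla_MF\||v|^2/r_0$. Since $\frac94\beta+\|\nabla_MF\|/r_0\le G/(2\varrho)$, assumption **A2** gives

$$-\frac G{2\varrho}I\preceq D^2f\preceq\Big(3L+\frac G{2\varrho}\Big)I,\tag{3.1}$$

$$D^2f\ \text{ has at most } m\text{ eigenvalues larger than }\frac G{2\varrho}.\tag{3.2}$$

The gradient may be enormous between two nearby points, so the next inequality does not follow by integrating (3.1).

**Lemma 1.** *For $X,Y\in B(\varrho/4)$,*

$$f(Y)\ge f(X)+\langle\nabla f(X),Y-X\rangle-G(X)|Y-X|^2/\varrho.$$

*Proof.* Let $A=3G(X)/(4\varrho)$ and $\chi(t)=At/(1-t/\varrho^2)$. On $[0,\varrho^2)$, the function $\chi$ is convex and $\chi'\ge A$. On the open ball $|Y-X|<\varrho$, consider

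$$\Phi(Y)=f(Y)-\langle\nabla f(X),Y\rangle+\chi(|Y-X|^2).$$

This function has compact sublevel sets. At a critical point $Y$ we have $G(Y)\le G(X)+2\varrho\chi'$. Hence, by (3.1),

$$D^2\Phi(Y)\succeq\Big(2\chi'-\frac{G(Y)}{2\varrho}\Big)I\succeq\Big(A-\frac{G(X)}{2\varrho}\Big)I\succ0.$$

All critical points are thus nondegenerate local minimizers. Their basins under the negative gradient flow are open and partition the ball, so there is only one. Since $X$ is critical, it is the global minimizer. Finally, $\chi(t)\le G(X)t/\varrho$ for $t\le\varrho^2/4$. □

Call $X$ *active* if $|\nabla f(X)|\ge\varepsilon/2$, and in that case put $d(X)=-\nabla f(X)/|\nabla f(X)|$. For $X,Y\in B(\varrho/4)$ with $X$ active, Lemma 1 yields

$$\langle d(X),Y-X\rangle\ge-\frac{|Y-X|^2}\varrho-\frac2\varepsilon\big(f(Y)-f(X)\big)_+.\tag{3.3}$$

The following rigidity lemma removes the dimension from the problem. It does not involve $L$.

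**Lemma 2.** *Let $0<\zeta\le1/4$ and $r_\zeta=\zeta^3\varrho/(2^{18}(m+2)^2)$. There is a subspace $V_0$ of dimension at most $m+1$ such that:*

*(a) $\operatorname{dist}(d(X),V_0)\le\zeta$ for every active $X\in B(r_\zeta)$;*

*(b) if $\dim V_0=m+1$, then for every finite set $\mathcal A\subset B(r_\zeta)$ of active points there is a unit vector $w\in V_0$ with $\langle d(X),w\rangle\ge-\zeta$ for all $X\in\mathcal A$.*

*Proof.* Put $\bar m=m+2$, $\sigma=\zeta/(4\bar m)$, $\ell=\sigma\varrho/32$ and $r_1=\sigma\ell/32$. Then $r_\zeta=\zeta r_1/16$.

(a) We prove the assertion on the larger ball $B(r_1)$. Suppose that no suitable subspace exists. Let $v^*>0$ be the supremum of the volumes of parallelepipeds spanned by $m+1$ directions $d(X)$, with $X\in B(r_1)$ active. Choose $m+1$ directions spanning volume at least $v^*/2$, and one more at distance greater than $\zeta$ from their span. Denote them by $d_i=d(X_i)$, $1\le i\le\bar m$, numbered so that $f(X_1)$ is smallest.

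Together they span volume at least $\zeta v^*/2$. Each is therefore at distance at least $\zeta/2$ from the span of the others, and the vectors of the dual basis have norm at most $2/\zeta$. Let $W$ be the span of the $d_i$, let $\Pi$ be the orthogonal projection onto $W$, and let $\bar d=\frac1{2\bar m}\sum_id_i$. For a vector $Y$, write $y_i=-\langle d_i,Y\rangle$. Then

$$(\max_iy_i)_++\langle\bar d,Y\rangle\ge\frac1{\bar m}\sum_i(y_i)_+-\frac1{2\bar m}\sum_iy_i=\frac1{2\bar m}\sum_i|y_i|\ge\sigma|\Pi Y|.\tag{3.4}$$

Put $H(Y)=\frac2\varepsilon(f(X_1+Y)-f(X_1))$. For $|Y|\le\ell$, inequality (3.3) at the points $X_i$ gives

$$H(Y)_+\ge(\max_iy_i)_+-2r_1-\frac{4\ell^2}\varrho=(\max_iy_i)_+-\frac{3\sigma\ell}{16}.\tag{3.5}$$

Let $\psi(t)=\frac12\big(t+\sqrt{t^2+4r_1^2}\big)$, so that $\psi(t)\ge t_+$ and $0<\psi'<1$. Consider

$$\Phi(Y)=\psi(H(Y))+\langle\bar d,Y\rangle+\frac\sigma{4\ell}\big(|Y|^2-2|\Pi Y|^2\big).$$

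On the sphere $|Y|=\ell$, (3.4) and (3.5) give $\Phi\ge\sigma\ell/16>r_1=\Phi(0)$. Hence $\Phi$ has an interior minimizer $Y$ on $B(\ell)$. Put $Z=X_1+Y$ and $\lambda=\frac2\varepsilon\psi'(H(Y))\in(0,2/\varepsilon)$.

The first-order condition gives $\lambda|\nabla f(Z)|\le|\bar d|+\sigma/2\le1$, and so $\lambda G(Z)\le1$. For $v\in W$ orthogonal to $\nabla f(Z)$, the second-order condition gives

$$D^2f(Z)[v,v]\ge\frac\sigma{2\ell\lambda}|v|^2\ge\frac{16G(Z)}\varrho|v|^2.$$

These vectors form a subspace of dimension at least $m+1$, contradicting (3.2).

(b) Suppose that for every unit $w\in V_0$ some $X\in\mathcal A$ has $\langle d(X),w\rangle<-\zeta$. Let $X_1$ now minimize $f$ over $\mathcal A$, and define $H$ as before. For $Y\in V_0$ with $|Y|=r_1/2$, (3.3) gives

$$H(Y)_+\ge\zeta r_1/2-2r_\zeta-r_1^2/\varrho\ge\zeta r_1/4.$$

Thus $H(Y)-\zeta|Y|^2/(2r_1)$ is positive on the boundary of the disc $V_0\cap B(r_1/2)$ and zero at its center. Let $Y$ minimize it over the disc, and put $Z=X_1+Y\in B(r_1)$.

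The projection of $\nabla f(Z)$ onto $V_0$ has norm at most $\zeta\varepsilon/4$. By (a) on $B(r_1)$, the point $Z$ is not active, so $G(Z)=\varepsilon/2$. The second-order condition gives $D^2f(Z)[v,v]\ge\zeta G(Z)|v|^2/r_1$ on $V_0$. This again contradicts (3.2). □

We now study one epoch, starting at $\bar x$, and write

$$X_k=E^{-1}(x_k),\qquad v_k=(X_{k+1}-X_k)/s_k.$$

Let $V_0$ be given by Lemma 2 with $\zeta=\eta/2$, so that $r_\zeta=r$. For an interval $I=[j,l]$ of iterations, the *displacement* is $|X_l-X_j|$. We also put

$$p(I)=\sum_{k=j}^{l-1}s_k,\qquad q(I)=\Big(\sum_{k=j}^{l-1}s_k^2\Big)^{1/2},\qquad e(I)=2q(I)+\eta p(I).$$

The quantity $e$ is monotone and subadditive in $I$.

**Lemma 3.** *The epoch stays in $B(r)$ and has at most $C'_m\log^m(2+L/\mu)$ steps, where $C_m'$ depends only on $m$. Moreover:*

*(a) $|v_k-u_k|\le\eta$, and both $u_k$ and $v_k$ are within $\eta$ of $V_0$. If $\dim V_0=m+1$, there is a unit $w\in V_0$ with $\langle v_k,w\rangle\ge-\eta$ for all steps of the epoch.*

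*(b) For $Y\in B(r)$, $\ \langle v_k,Y-X_k\rangle\ge-\eta|Y-X_k|-\frac2\varepsilon(f(Y)-f(X_k))_+$.*

*(c) A call Round$(i,\delta)$ has $p\le\Lambda_i\delta/(2N_i)$ and $q^2\le2D_ia_i^2\delta^2$. A call Stage$(i,\delta)$ or Sweep$(i,\delta)$ has $p\le\Lambda_i\delta$, $q\le\gamma_{i+1}\delta$ and $e\le\delta/16$. These bounds include abandoned calls.*

*(d) An interval with $p\le\Lambda_{m+1}\delta_{\min}$ has displacement at least $p/2$.*

*Proof.* Consider first the steps taken before the iterates leave $B(r)$. Since $\|g_k\|>\varepsilon$, the point $X_k$ is active. By **A3** and $s_k\le r$, we have $|u_k-d(X_k)|\le r/r_0$ and $|v_k-u_k|\le2r/r_0$. Hence $u_k$, $v_k$ and $d(X_k)$ are pairwise within $r/\varrho\le\eta/8$. In particular, $|v_k|\le2$, and $u_k,v_k$ are within $\eta$ of $V_0$.

The elements of a level-$i$ list are $\theta_i$-separated. Their projections are $\theta_i/2$-separated in the unit ball of $V_0$. By comparison of volumes, a round has at most $D_i$ level-$i$ steps, and hence makes at most $D_i$ calls in its Step 3. By induction on $i$, the round satisfies

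$$p\le D_ia_i\delta\Big(1+\frac{\Lambda_{i-1}}{\gamma_i}\Big)=\frac{\Lambda_i\delta}{2N_i},\qquad q^2\le2D_ia_i^2\delta^2.$$

A stage therefore has $p\le\Lambda_i\delta/2$ and $q^2\le\frac34\gamma_{i+1}^2\delta^2$. Summing over the scales $\delta,\delta/2,\dots$ gives (c). For the epoch this gives $|X_k|\le2p\le r/4$, so the iterates never leave $B(r)$.

All scales are at most $\bar\delta$ by (2.2). A sweep thus has at most $J=1+\lceil\log_2(1+L/\mu)\rceil$ stages. The maximal number $T_i$ of steps in a level-$i$ sweep satisfies $T_0=0$ and $T_i\le JN_iD_i(1+T_{i-1})$. The epoch has at most $N_{m+1}D_{m+1}(1+T_m)$ steps, which proves the step count. Parts (a) and (b) now follow from Lemma 2 and (3.3).

For (d), let the interval start at $j$. Its points are within $\varrho/(8(1+L/\mu))$ of $X_j$. Since $\mu\le G(X_j)/(5\varrho)$, (3.1) gives $\|D^2f\|\le(1+L/\mu)G(X_j)/\varrho$ wherever $G\le2G(X_j)$. A continuity argument along segments shows that $|\nabla f(X_k)-\nabla f(X_j)|\le G(X_j)/8$. Hence $|d(X_k)-d(X_j)|\le1/4$ and $\langle v_k,d(X_j)\rangle\ge1/2$. Summing over the steps proves (d). □

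The next two lemmas take the place of monotonicity. An *anchor* of $[j,l]$ is a point of smallest $f$-value among $X_j,\dots,X_l$.

**Lemma 4.** *Let $I=[j,l]$, $Y\in B(r)$ and $h\ge0$. If $f(Y)\le f(X_k)+h$ for $j\le k<l$, then*

$$|X_l-Y|\le|X_j-Y|+e(I)+2\sqrt{hp(I)/\varepsilon}.$$

*In particular, every anchor $Z$ of $I$ satisfies $|X_l-Z|\le e(I)$.*

*Proof.* Put $\rho_k=|X_k-Y|$. By Lemma 3(b),

$$\rho_{k+1}^2\le(\rho_k+\eta s_k)^2+4s_k^2+4hs_k/\varepsilon.$$

Induction gives $\rho_l\le(\rho_j^2+4q^2+4hp/\varepsilon)^{1/2}+\eta p$, which proves the first claim. For the second, take $h=0$ and start at the index of $Z$. □

**Lemma 5.** *Let $k_0\le\dots\le k_N$ be indices in the epoch. Put $Y_i=X_{k_i}$ and $S_j=\sum_{i<j}e([k_i,k_{i+1}])$. Then*

$$\sum_{i<N}|Y_{i+1}-Y_i|\le\Gamma\big(|Y_N-Y_0|+S_N\big).$$

*Proof.* We may assume that a step is taken, so that $V_0\ne\{0\}$. Write $S_{ij}=S_j-S_i$. For $i\le j\le l$ and an anchor $Z$ of $[k_i,k_l]$, Lemma 4 gives

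$$|Y_j-Z|\le|Y_i-Z|+S_{ij},\qquad|Y_l-Z|\le S_{il}.\tag{3.6}$$

Consequently,

$$|Y_j-Y_l|\le|Y_i-Y_l|+3S_{il}.\tag{3.7}$$

Fix $i<N$. Call $j>i$ *far* if $\tau|Y_j-Y_i|>S_{ij}$, and in that case put $z_j=(Y_j-Y_i)/|Y_j-Y_i|$. Let $j\le l$ be far, and let $z$ be the unit vector from $Y_i$ towards the anchor $Z$ above. The second inequality in (3.6) gives $|z-z_l|\le2\tau$. The first, with convexity of the norm, gives $\langle z,Y_j-Y_i\rangle\ge-S_{ij}$. Thus $\langle z_j,z_l\rangle\ge-3\tau$.

By Lemma 3(a), each $z_j$ is within $\tau$ of $V_0$. The projections of the $z_j$ onto $V_0$ therefore have squared norms at least $1-4\tau$ and pairwise inner products at least $-4\tau$. Let $\bar z$ be the point of least norm in their convex hull. By Carathéodory's theorem it is a convex combination of at most $m+2$ of them, so

$$|\bar z|^2\ge\frac1{m+2}-4\tau=4\tau.$$

It follows that $\langle\bar z/|\bar z|,z_j\rangle\ge|\bar z|\ge2\tau$ for every far $j$.

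Let $\mathcal C_i$ be the cap of radius $\tau$ around $-\bar z/|\bar z|$ in the unit sphere of $V_0$. If no index is far, take any cap of that radius. For $\omega\in\mathcal C_i$ and every $j>i$, far or not,

$$\langle\omega,Y_j-Y_i\rangle\le-\tau|Y_j-Y_i|+\frac{2S_{ij}}\tau\le-\frac\tau2|Y_{i+1}-Y_i|+\frac{3S_{ij}}\tau.\tag{3.8}$$

The last step uses $|Y_{i+1}-Y_i|\le2|Y_j-Y_i|+3S_{ij}$, which follows from (3.7).

Define $h_i(\omega)=\max_{j\ge i}(\langle\omega,Y_j\rangle-3S_j/\tau)$. Then $h_i\ge h_{i+1}$ everywhere, and (3.8) gives $h_i-h_{i+1}\ge\frac\tau2|Y_{i+1}-Y_i|$ on $\mathcal C_i$. By (3.7), $h_0-h_N\le\frac4\tau(|Y_N-Y_0|+S_N)$. Averaging over the sphere and summing over $i$ proves the lemma. □

We can now show that the algorithm does not stall.

**Lemma 6.** *(a) Let $1\le i\le m$. Suppose that all directions $u_k$ of a completed call Sweep$(i,\delta)$ are within $t_i$ of a subspace of dimension at most $i$. Then its displacement is at least $\delta$.*

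*(b) A completed epoch has displacement at least $\bar\delta$.*

*Proof.* Fix $1\le i\le m+1$ and, if $i\ge2$, assume (a) at level $i-1$. We first establish two facts about a completed Stage$(i,\delta)$ whose displacement is at most $3\delta$. Call one of its rounds *moving* if $i\ge2$ and the last call in Step 3 of that round has displacement at least $a_i\delta/\gamma_i$.

*Fact 1: fewer than half of the rounds are moving.* Split each round at the start of its last call. By Lemma 3(c), the values of $e$ on the resulting $2N_i$ intervals sum to at most $6N_iD_ia_i\delta+\delta$. By Lemma 5, the number of moving rounds is at most

$$\frac{\gamma_i\Gamma}{a_i}\big(4+6N_iD_ia_i\big)=\frac{\theta_iN_i}{36D_i}+\frac{N_i}4<\frac{N_i}2.$$

*Fact 2.* Suppose also that the directions of the stage are within $t_i$ of a subspace $V$ with $\dim V\le i$. Let $w_k$ be unit vectors such that

$$\operatorname{dist}(w_k,V)\le\tfrac12,\qquad\langle v_k,w_k\rangle\ge-\eta,\qquad|w_k-w_l|\le\theta_i\ \text{ for }k,l\text{ in the same round}.\tag{3.9}$$

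We claim that, summing over the stage,

$$\sum_ks_k\langle v_k,w_k\rangle>2\delta.\tag{3.10}$$

Consider a round in which every level-$i$ step has $\langle v_k,w_k\rangle\le\theta_i$, and let $w$ be the first $w_k$ of the round. Every direction of the round is within $\theta_i$ of that of a level-$i$ step. Hence (3.9) gives $|\langle u_k,w\rangle|\le4\theta_i$ throughout the round.

The projection of $w$ onto $V$ has norm at least $1/2$. So $V'=V\cap w^\perp$ has dimension at most $i-1$, and (2.2) gives

$$\operatorname{dist}(u_k,V')\le t_i+2(4\theta_i+t_i)\le11\theta_i\le t_{i-1}.$$

For $i=1$ this is impossible. For $i\ge2$, the last call of the round is completed, so the induction hypothesis shows that the round is moving.

By Fact 1, more than $N_i/2$ rounds therefore contain a level-$i$ step with $\langle v_k,w_k\rangle>\theta_i$. The sum in (3.10) is then at least $N_i\theta_ia_i\delta/2-\eta\Lambda_i\delta\ge3\delta-\delta/32$. This proves Fact 2.

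*Proof of (a).* We use induction on the number of stages. If there is only one, then $\delta\le\delta_{\min}$. Lemma 3(d) gives displacement at least $N_ia_i\delta/2\ge\delta$.

Otherwise, let the sweep occupy $[k_0,k_2]$ and its first stage $[k_0,k_1]$, and let $V$ be the subspace in (a). The remainder is a completed Sweep$(i,\delta/2)$, so $|X_{k_2}-X_{k_1}|\ge\delta/2$. Suppose that $|X_{k_2}-X_{k_0}|<\delta$, and let $Z$ be an anchor of $[k_0,k_2]$. Lemma 4 and $e\le\delta/16$ give

$$\delta/4\le|X_k-Z|\le9\delta/8,\qquad k_0\le k\le k_1.\tag{3.11}$$

In particular, the first stage has displacement at most $3\delta$.

Put $w_k=(Z-X_k)/|Z-X_k|$. We check the three conditions in (3.9).

- Since $Z$ is an iterate of the sweep, $\operatorname{dist}(Z-X_k,V)\le(t_i+\eta)\Lambda_i\delta\le\delta/8$. This gives the first condition.
- The second is Lemma 3(b).
- Within a round, $|X_k-X_l|\le\Lambda_i\delta/N_i$. Hence $|w_k-w_l|\le8\Lambda_i/N_i\le\theta_i$.

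Thus (3.10) holds. On the other hand, (3.11) implies

$$|X_{k+1}-Z|\le|X_k-Z|-s_k\langle v_k,w_k\rangle+8s_k^2/\delta.$$

Summing over the first stage gives $\sum_ks_k\langle v_k,w_k\rangle\le9\delta/8+8\gamma_{i+1}^2\delta<2\delta$, a contradiction.

*Proof of (b).* Take $i=m+1$ and suppose that the displacement is less than $\bar\delta$. If $\dim V_0\le m$, then $m\ge1$, and every round is moving by (a). This contradicts Fact 1. If $\dim V_0=m+1$, apply Fact 2 with $V=V_0$ and $w_k=w$ from Lemma 3(a). The sum in (3.10) is then at most the displacement, again a contradiction. □

**Theorem 1.** *Under **A1–A3**, all iterates of Algorithm 1 lie in $\mathcal N$, and the algorithm stops at an $\varepsilon$-stationary point after at most*

$$C_m\Big(1+\frac{\mu\Delta}{\varepsilon^2}+\Big(\kappa+\frac1{r_0}\Big)\frac\Delta\varepsilon\Big)\log^m\Big(2+\frac L\mu\Big)$$

*iterations, where $C_m$ depends only on $m$. Each iteration uses one gradient, one retraction and one parallel transport.*

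*Proof.* Let $\bar x_j$ be the starting point of epoch $j$. Let $y_j$ be an iterate of smallest $F$-value up to and including $\bar x_j$, so that $y_j\in\mathcal L$. We show by induction that $\operatorname{dist}(\bar x_j,y_j)\le\bar\delta/8$, and that each completed epoch satisfies

$$h:=F(y_j)-F(y_{j+1})\ge\frac{\varepsilon\bar\delta}{16\Lambda_{m+1}}.\tag{3.12}$$

Initially $\bar x_0=y_0$. Assume the distance bound for $j$. Then the preceding lemmas apply to epoch $j$, and its iterates lie in $\mathcal N$. Suppose that the epoch is completed and ends at $X_l$. Put $Y=E^{-1}(y_j)$. We have $|Y|\le\bar\delta/8$ and $f(Y)\le f(X_k)+h$ throughout the epoch. Lemmas 6(b), 4 and 3(c) give

$$\frac{7\bar\delta}8\le|X_l-Y|\le\frac{\bar\delta}8+\frac{\bar\delta}{16}+2\sqrt{h\Lambda_{m+1}\bar\delta/\varepsilon},$$

which implies (3.12). Since $h>0$, the point $E^{-1}(y_{j+1})$ is an anchor of the epoch, and so it lies within $\bar\delta/16$ of $X_l$. As $E$ is $\frac32$-Lipschitz, the distance bound holds for $j+1$.

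By **A1** and (3.12), at most $16\Lambda_{m+1}\Delta/(\varepsilon\bar\delta)$ epochs are completed. The result follows from (2.3) and the step count in Lemma 3. □

**Remark 1.** The term $\mu\Delta/\varepsilon^2$ cannot be improved. In sufficiently high dimension, first-order methods need this many evaluations, up to a constant, for smooth functions with $\mu$-Lipschitz gradient [18]. We do not claim that its product with the logarithmic factor is optimal.

## 4. Global convergence and further consequences

Under gradient dominance, Theorem 1 gives linear convergence from $x_0$. The relevant condition number omits the $m$ largest eigenvalues.

**Corollary 1.** *Assume **A1–A3**, and suppose that $\|\nabla_MF\|^2\ge2\alpha(F-F_{low})$ on $\mathcal N$, with $\alpha>0$. Run Algorithm 1 successively with $\varepsilon_j=(2^{-j}\alpha\Delta)^{1/2}$, $j=0,1,\dots$, each run starting where the previous one stopped. For $0<\epsilon<\Delta$, a point with $F-F_{low}\le\epsilon$ is reached within*

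$$C_m\Big[\Big(1+\frac\mu\alpha\Big)\Big\lceil\log_2\frac\Delta\epsilon\Big\rceil+4\Big(\kappa+\frac1{r_0}\Big)\sqrt{\frac\Delta\alpha}\,\Big]\log^m\Big(2+\frac L\mu\Big)$$

*iterations.*

*Proof.* Run $j$ ends with gap at most $\varepsilon_j^2/(2\alpha)=2^{-j-1}\Delta$. Every run therefore starts in $\mathcal L$ and inherits the assumptions. Sum the bounds of Theorem 1. □

We next return to the penalty function $F=F_0+\frac K2\|c\|^2$. Here $F_0$ and $c:M\to\mathbb R^m$ are of class $C^2$, $F_0$ is bounded below, and $c(x_0)=0$. The level set $\mathcal L$ shrinks as $K$ increases.

**Corollary 2.** *Suppose that **A3** holds for some $K=K_0>0$. On the corresponding set $\mathcal N$, suppose that the first two covariant derivatives of $F_0$ and $c$ are bounded, and that $\|Dc(x)^*\lambda\|\ge\sigma_0\|\lambda\|$ for all $\lambda$, with $\sigma_0>0$. For $K\ge K_0$ and $\varepsilon\le1$, Algorithm 1 stops within*

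$$\mathcal O\big(\varepsilon^{-2}\log^m(2+K)\big)$$

*iterations, with a constant independent of $K$. In particular, for a suitable $K=\mathcal O(1/\varepsilon)$, it takes $\mathcal O(\varepsilon^{-2}\log^m(2/\varepsilon))$ iterations to find $x$ with*

$$\|c(x)\|\le\varepsilon,\qquad\|\nabla_MF_0(x)+Dc(x)^*\lambda\|\le\varepsilon,\qquad\text{where }\lambda=Kc(x).$$

*Proof.* Let $G_0$ bound $\|\nabla_MF_0\|$. On $\mathcal N$,

$$K\|c\|\le(\|\nabla_MF\|+G_0)/\sigma_0.\tag{4.1}$$

Write $\operatorname{Hess}F=\big(\operatorname{Hess}F_0+K\sum_ic_i\operatorname{Hess}c_i\big)+KDc^*Dc$. By (4.1), the first term has norm at most $\mu+\kappa\|\nabla_MF\|$, with $\mu,\kappa$ independent of $K$. The second is positive semidefinite, of rank at most $m$ and norm $\mathcal O(K)$. Weyl's inequalities give **A2** with $L=\mathcal O(K)$, and Theorem 1 applies. For the last claim, take $K=\max\{K_0,(1+G_0)/(\sigma_0\varepsilon)\}$ in (4.1). □

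For the same task, (1.2) gives $\mathcal O(\varepsilon^{-3})$.

**Remark 2.** Consider $F(x,y)=(1-x)^2+K(y-x^2)^2$ with $K\ge1$, starting at the origin, and let $\varepsilon=1/4$. By Corollary 2, Algorithm 1 needs $\mathcal O(\log(2+K))$ steps.

In contrast, a method whose straight search segments stay in $\mathcal L$ needs at least $K^{1/4}/6$ steps, whatever its directions. Indeed, $|y-x^2|\le K^{-1/2}$ on $\mathcal L$, so a segment in $\mathcal L$ has horizontal extent at most $\sqrt8K^{-1/4}$, while every $\frac14$-stationary point has $x>1/2$. This comparison does not cover monotone rules whose segments cross higher ground between iterates.

The constant $C_m$ produced by our proof grows at least doubly exponentially. Our last result shows that, in Euclidean space with $\kappa=0$, Lemma 2 gives polynomial dependence on $m$ if the steps need not follow the gradient.

**Theorem 2.** *Let $M=\mathbb R^n$, and assume **A1–A2** with $\kappa=0$ and $r_0=\infty$. Put $\bar m=m+2$ and $Q=1+\mu\Delta/\varepsilon^2$. Given $m,\mu,L,\Delta$, a deterministic method finds an $\varepsilon$-stationary point with*

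$$\mathcal O\big(\bar m^8\,Q\,\log(\bar mQ(2+L/\mu))\big)$$

*evaluations of $F$ and $\nabla F$, where the implied constant is absolute.*

*Proof.* Take $\zeta=1/(4\sqrt{\bar m})$ in Lemma 2, and put $A=\varepsilon/(8\bar mr_\zeta)\ge2\mu$. At the current point $x\in\mathcal L$, begin with the subspace $V=\{0\}$.

The function $\phi(Y)=F(x+Y)+\frac A2|Y|^2$ on $V$ is strongly convex and has $(L+2A)$-Lipschitz gradient. Its minimizer lies in the ball of radius $\sqrt{2\Delta/A}$, on which its oscillation is at most $4(L+2A)\Delta/A$. In dimension $k$, the ellipsoid method reduces the gap to a fraction $\vartheta$ of the oscillation with $\mathcal O(k^2\log(2/\vartheta))$ evaluations [19, Section 2.2]. For $\dim V<\bar m$, we thus find $Y\in V$ with

$$\phi(Y)\le F(x),\qquad|\nabla\phi(Y)|\le\varepsilon/(8\bar m),$$

using $\mathcal O(\bar m^2\log(\bar mQ(2+L/\mu)))$ evaluations. Then proceed as follows.

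- If $|\nabla F(x+Y)|\le\varepsilon$, stop.
- Otherwise, if $|Y|\ge r_\zeta$, move to $x+Y$ and reset $V=\{0\}$. This decreases $F$ by at least $\varepsilon r_\zeta/(16\bar m)$, so it happens $\mathcal O(\bar m^{9/2}\mu\Delta/\varepsilon^2)$ times.
- Otherwise, the unit gradient at $x+Y$ has projection of norm at most $1/(4\bar m)$ onto $V$. Add it to $V$ and solve again.

Suppose that the last case occurred $\bar m$ times at the same $x$. The Gram matrix of these $\bar m$ unit gradients would have eigenvalues at least $3/4$. But some linear combination of them, with unit coefficient vector, is orthogonal to $V_0$. By Lemma 2(a), its norm is at most $\zeta\sqrt{\bar m}=1/4$, a contradiction. Hence at most $\bar m$ subproblems are solved at each $x$, and the bound follows. □

## 5. Conclusions

Under **A1–A3**, non-monotone step lengths make the worst-case complexity of Riemannian steepest descent polylogarithmic in the $m$ largest Hessian eigenvalues. The result holds for nonconvex costs in any dimension. It gives a worst-case justification for allowing the cost to increase in narrow curved valleys.

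Algorithm 1 is a theoretical construction: it needs the problem constants, and $C_m$ is huge even for $m=1$. We do not know whether a practical rule, such as Barzilai–Borwein steps with a Zhang–Hager test, has a comparable guarantee.
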